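\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}

\title{Network Group Testing by Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the main theorem of Bertolotti and Jadbabaie on two-stage group testing by community. In their model, one seed infects some of its neighbors in a stochastic block model, and edges are at least as likely within communities as between them. The theorem concerns their formula for the expected number of tests, which is exact under a divisibility condition on the population, community, and group sizes. At a fixed prevalence, the formula lies between the two-stage lower bound and the cost of Dorfman testing, and it is weakly increasing in the edge probability between communities. We list individuals by risk and write the formula as a single sum of values of a concave function. The whole theorem, including its two equality statements, then follows from three short chains of inequalities. The proof covers the original parameter range, never differentiates the formula, and needs no cases comparing group size with community size or with the number of infections.
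\end{abstract}

\section{Introduction}

Group testing saves tests by clearing many healthy people at once. The two-stage procedure of \citet{dorfman} tests pooled samples first and then retests every member of each positive pool. Its cost depends on how the infections are spread over the pools. Suppose 100 people are tested in pools of five and four of them are infected. The procedure takes 25 tests if the four share a pool and 40 tests if no two of them do.

\citet{bj} proposed to concentrate infections by forming pools from the communities of a contact network. They derived a formula for the expected cost of this \emph{network grouping} in a stochastic block model with a single infectious seed. Their main theorem says that, at equal prevalence, the formula lies between a two-stage lower bound and the cost of Dorfman testing, and that it weakly increases as communities become more connected to one another. Their proof is the only one we know. It differentiates the formula in two regimes, checks the lower bound in three regimes, and uses a further estimate on the prevalence to show that the lower bound can be attained.

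In this work, we prove the same theorem under the same assumption by one argument for all regimes. When individuals are listed from highest to lowest risk, the formula charges one retest to each individual in the first pool and a concave function of the risk to everyone else. Both bounds can be read from this description. We then deduce monotonicity from the upper bound, which reverses the order of the original proof and removes the need for derivatives.

The ingredients have precedents. Ordering individuals by risk for Dorfman's procedure goes back at least to \citet{hwang}, who showed that an ordered partition is optimal for independent infections. The argument closest to our upper bound is that of \citet{lin}, who use Jensen's inequality to show that pooling consecutive arrivals at a testing site costs no more than random pooling. Their model has no seed, and they prove monotonicity in its correlation parameter by a coupling. Shrinking a vector toward its mean is a standard device in the theory of majorization \citep{moa}. Our contribution is the reduction of the theorem to these elementary ideas. The only result we take from the literature is Jensen's inequality: the average of the values of a concave function is at most its value at the average of the arguments.

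\section{Setup}

The notation in this section and the next follows \citet{bj}. A population of $N$ individuals is divided into groups of size $n$, and tests are perfect. If $G$ groups are positive, the two stages together take $N/n+nG$ tests.

In the Dorfman benchmark, one individual is known to exist who is infected, and each of the others is infected independently with probability $v$. The expected number of tests is
\begin{equation}
\E[T_D]=\frac Nn+n\left[1+\left(\frac Nn-1\right)v'\right],
\qquad v'=1-(1-v)^n.
\label{TD}
\end{equation}
The second stage must cover at least one full group and every infected individual. With $1+(N-1)v$ infections on average, this gives the two-stage lower bound
\begin{equation}
T_{LB}=\frac Nn+\max\bigl(n,\;1+(N-1)v\bigr).
\label{TLB}
\end{equation}
Both expressions are derived in appendix A.1.

\section{Model}

The contact network is a stochastic block model whose communities have $m$ members each. Edges appear independently, with probability $p$ inside a community and probability $q$ across communities. A uniformly chosen seed is infected and transmits along each of its edges independently with probability $\alpha$. There is no further spread. Given the seed, the other individuals are therefore infected independently, with probability $p\alpha$ in the seed's community and $q\alpha$ elsewhere.

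To make the comparison fair, $\alpha$ is calibrated so that this model and the Dorfman benchmark have the same expected number of infections.

\begin{assumption}
\label{assumption}
The parameters satisfy $1\le n\le N$, $1<m<N$, $0\le q\le p\le1$, and $v,\alpha\in[0,1]$, together with
\begin{equation}
\alpha\,\bigl[(m-1)p+(N-m)q\bigr]=(N-1)v.
\label{calibration}
\end{equation}
\end{assumption}

\section{Results}

Network grouping cuts each community into groups when $n\le m$, and merges whole communities into groups when $n\ge m$. The formula of \citet{bj} for its expected cost is
\begin{equation}
\E[T_{NG}]=\frac Nn+n\left[1+\left(\frac mn-1\right)^{+}p'
+\left(\frac Nn-1-\left(\frac mn-1\right)^{+}\right)q'\right],
\label{TNG}
\end{equation}
where $p'=1-(1-p\alpha)^n$, $q'=1-(1-q\alpha)^n$, and $y^+=\max(y,0)$. Appendix A.1 shows that the formula is exact when $m$ and $n$ both divide $N$ and one of them divides the other. For other sizes, Bertolotti and Jadbabaie use it as an approximation. As in their paper, the theorem is about the expressions in equations \ref{TD}, \ref{TLB}, and \ref{TNG}, and it requires no divisibility.

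\begin{theorem}[\citealp{bj}]
\label{main}
Whenever assumption \ref{assumption} holds,
\[
T_{LB}\le \E[T_{NG}]\le \E[T_D].
\]
The left inequality is an equality if $q=0$ and $n\ge m$, and the right inequality is an equality if $q=p$. Moreover, if $N,n,m,p,v$ are fixed and $\alpha$ is set by equation \ref{calibration}, then $\E[T_{NG}]$ is weakly increasing over the values of $q$ for which assumption \ref{assumption} holds.
\end{theorem}

The proof is in appendix A.2. Its idea is that the seed's group is retested in any event, and network grouping fills that group with the individuals at highest risk. Those left outside it have average risk at most $v$, so concavity gives the upper bound. Raising $q$ moves the risks of all individuals other than the seed the same fraction of the way toward $v$. By concavity, the cost then moves at least that fraction of the way up to the Dorfman cost.

For example, take $N=100$, $m=10$, $n=5$, $p=0.4$, and $v=0.02$, so that $T_{LB}=25$ and $\E[T_D]\approx34.13$. At $q=0.004$, the risks $(p\alpha,q\alpha)$ are $(0.2,0.002)$ and $\E[T_{NG}]\approx29.26$. At $q=0.04$, they are $(0.11,0.011)$, exactly halfway to $(v,v)$. The cost becomes about $32.05$, a little more than halfway to $\E[T_D]$.

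\appendix
\section{Appendix}

\subsection*{A.1 Derivation of the test counts}

We recall where the three expressions come from, assuming the divisibility condition of section 4. The proof in appendix A.2 uses only the expressions themselves.

A group of $n$ individuals, each infected independently with probability $x$, is positive with probability $1-(1-x)^n$. In the Dorfman benchmark, one group is surely positive and the other $N/n-1$ groups have $x=v$, which gives equation \ref{TD}. Under network grouping, the seed's group is surely positive. Another $(m/n-1)^+$ groups lie inside the seed's community and have $x=p\alpha$. The rest lie outside it and have $x=q\alpha$, which gives equation \ref{TNG}. Finally, if $I\ge1$ individuals are infected, then $nG\ge n$ and $nG\ge I$ for any grouping. Taking expectations gives the bound in equation \ref{TLB}.

\subsection*{A.2 Proof of theorem \ref{main}}

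Let $f(x)=1-(1-x)^n$. Since $n\ge1$, this function is increasing and concave on $[0,1]$, with $f(x)\ge x$ and $f(0)=0$. List the infection probabilities, starting with the seed:
\[
x_1=1,\qquad x_2=\dots=x_m=p\alpha,\qquad x_{m+1}=\dots=x_N=q\alpha.
\]
By assumption \ref{assumption}, the numbers $x_2\ge\dots\ge x_N$ lie in $[0,1]$ and have mean $v$. Exactly $(m-n)^+$ of the indices $i>n$ satisfy $i\le m$, so equations \ref{TNG} and \ref{TD} read
\[
\E[T_{NG}]=\frac Nn+n+\sum_{i>n}f(x_i),
\qquad
\E[T_D]=\frac Nn+n+(N-n)f(v).
\]

\paragraph{Upper bound}
The numbers $x_{n+1},\dots,x_N$ are the smallest $N-n$ of $x_2,\dots,x_N$, so their mean $\bar x$ is at most $v$. (If $n=N$, put $\bar x=v$.) Jensen's inequality gives
\begin{equation}
\sum_{i>n}f(x_i)\le(N-n)f(\bar x)\le(N-n)f(v).
\label{upper}
\end{equation}
Hence $\E[T_{NG}]\le\E[T_D]$.

\paragraph{Monotonicity}
Raise $q$ to some $\tilde q\in(q,p]$, and mark the new quantities with a tilde. The bracket in equation \ref{calibration} is positive and grows, so $\tilde\alpha\le\alpha$. Also $p\tilde\alpha\ge v$, because $p\tilde\alpha$ is the largest entry of a list with mean $v$. Thus $v\le p\tilde\alpha\le p\alpha$, and there is a $t\in[0,1]$ such that
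\[
\tilde x_i=(1-t)x_i+tv
\]
for $2\le i\le m$. This identity also holds for $m<i\le N$, since each side is constant on that range and sums to $(N-1)v$ over $2\le i\le N$. Concavity and inequality \ref{upper} now give
\[
\sum_{i>n}f(\tilde x_i)\ \ge\ (1-t)\sum_{i>n}f(x_i)+t\,(N-n)f(v)\ \ge\ \sum_{i>n}f(x_i).
\]
Hence $\E[T_{NG}]$ is weakly increasing in $q$.

\paragraph{Lower bound}
Since $1\ge x_i$ and $f(x_i)\ge x_i$,
\[
n+\sum_{i>n}f(x_i)\ \ge\ \sum_{i=1}^N x_i\ =\ 1+(N-1)v.
\]
The left side is also at least $n$. Hence $\E[T_{NG}]\ge T_{LB}$.

\paragraph{Final statements}
If $q=p$, then $x_2=\dots=x_N=v$, so $\E[T_{NG}]=\E[T_D]$. If $q=0$ and $n\ge m$, then $x_i=0$ for all $i>n$. In that case $\E[T_{NG}]=N/n+n\le T_{LB}$, and the lower bound forces equality. \qed

\medskip

The sizes $N,m,n$ count individuals, so we have treated them as integers. To read the theorem with real sizes, replace the list by the step function equal to $1$ on $(0,1]$, to $p\alpha$ on $(1,m]$, and to $q\alpha$ on $(m,N]$. The same proof applies with integrals in place of sums.

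\end{document}
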